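# A Short Proof of Submodularity for the Linear-Threshold Model with Negative Influence

Claude

*Autonomous unpublished manuscript*

**Problem definition:** In the negativity-aware Linear Threshold (LT-N) model of Yang, Wang and Truong, a user who learns of a message may endorse it or turn against it. Their main structural theorem says that the expected number of endorsers is monotone and submodular in the seed set. **Methodology/results:** This note proves the theorem in full by deleting one node and using induction. The proof needs no auxiliary diffusion model and no outside result. It shows that a node's chance of ending positive equals the chance that the seeds meet a certain random set. A supplement derives the same authors' regret rates from Hoeffding's inequality. **Managerial implications:** Choosing seeds under LT-N is a weighted coverage problem, however much users differ in their biases.

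## 1. Introduction

A word-of-mouth campaign can create critics as well as supporters. Once criticism can spread, it is no longer clear that another seed helps, or that seeds have diminishing returns. The guarantee for greedy seed selection rests on these two properties.

**Problem of interest.** Yang, Wang and Truong (2019), henceforth YWT, established both properties for LT-N in their Theorem 1. Their proof has three stages:

1. Build a second diffusion model from random live edges and random sign corrections.
2. Prove monotonicity and submodularity for each realization of that model, by an induction on time with several cases and a path argument.
3. Show, by another induction, that the signed histories of the two models have the same law.

The aim here is a proof that needs none of these stages.

**Overview of results.** The **first part** proves YWT's Theorem 1 for arbitrary directed graphs and node-dependent autonomy factors. The sign rule of LT-N contains a ratio, and its denominator is exactly the probability that the node activates at that step, given the diffusion on the graph without it. The denominator therefore cancels. What remains is a linear recursion with nonnegative coefficients, and the theorem follows by induction on the number of nodes.

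The **second part** is an independent supplement. It recovers YWT's $O(T^{-q/(q+1)})$ average regret for the classical model and for LT-N in a single argument.

Section 2 discusses related work. Sections 3 and 4 state the results, and Appendices A and B prove them.

## 2. Literature Review

Kempe et al. (2003) proved submodularity for the classical Linear Threshold (LT) model by passing to a random live-edge graph. YWT's proof extends theirs. Mossel and Roch (2010) treated general submodular threshold functions, and Chen (2026) treated higher-order differences. These general results concern unsigned activation and do not address the sign rule of LT-N.

The closest precedent for the present method is Venkatramanan and Kumar (2010). Their Lemma 3.1 gives a node-deletion identity for classical LT, and Step 1 of Appendix A is their conditioning argument with signs added. They reach submodularity by expanding the identity over self-avoiding paths and proving a series of lemmas about those paths. Here the induction is applied to the identity itself, so no expansion is needed. Expressing influence as the probability of meeting a random set is the reverse-reachable-set idea of Borgs et al. (2014), who obtain the set from a live-edge graph.

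### 2.1. Diffusion with Negative Attitudes

Chen et al. (2011) added negative opinions to the Independent Cascade model, with one quality parameter shared by all users. LT-N lets each user have her own biases. The model and the theorem proved below are YWT's, and theirs is the only earlier proof I know.

### 2.2. Online Seed Selection

YWT alternate a fixed list of experiments with growing blocks of greedy play. They bound the estimation error using the self-normalized martingale inequality of Abbasi-Yadkori et al. (2011). Rusmevichientong and Tsitsiklis (2010) used a schedule of this kind for linear bandits and analyzed it by fixed-design least squares. Appendix B keeps YWT's accounting by epochs and substitutes a standard fixed-design estimate.

## 3. The Negativity-Aware Diffusion Model

A *network* $G$ is a finite directed graph on a node set $V$, with weights and autonomy factors.

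- The weights satisfy $w(u,v)\ge 0$ and vanish on non-edges. Writing $w(X,v)=\sum_{u\in X}w(u,v)$, we require $w(V,v)\le 1$.
- The autonomy factors satisfy $q^+(v),q^-(v)\ge0$ and $r(v):=q^+(v)+q^-(v)\le 1$.

Deleting a node $v$ and its edges, with all other values unchanged, gives a network $G-v$.

Each node has a threshold $b_v$ and a sign variable $s_v$. All of these are independent and uniform on $(0,1]$. Let $A_\tau$ be the set of nodes active after step $\tau$. Let $\Delta_\tau=A_\tau\setminus A_{\tau-1}$, and let $\Delta_\tau^+$ be the set of positive nodes in $\Delta_\tau$. The diffusion from a seed set $S$ runs as follows.

- $A_0=\emptyset$ and $A_1=S$. All seeds are positive.
- For $\tau\ge1$, a node $v\notin A_\tau$ activates at step $\tau+1$ if $b_v\le w(A_\tau,v)$. It then becomes positive if
$$
s_v\le q^+(v)+(1-r(v))\,\frac{w(\Delta^+_\tau,v)}{w(\Delta_\tau,v)},\tag{1}
$$
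and negative otherwise.
- Active nodes never change state. The process stops when no node activates.

The denominator in (1) is positive whenever the rule is used, because $v$'s threshold has just been crossed.

### 3.1. Influence Maximization

Let $a_v^G(S)$ be the probability that $v$ ends active, and $p_v^G(S)$ the probability that it ends positive. The expected positive spread is $f^+(S)=\sum_{v\in V}p_v^G(S)$. A set function $f$ is *monotone submodular* if each marginal gain $f(S\cup\{x\})-f(S)$ is nonnegative and nonincreasing in $S\subseteq V\setminus\{x\}$.

**Theorem 1** (YWT, Theorem 1). *For every network, $f^+$ is monotone submodular.*

*Proof sketch.* If $v$ is a seed, then $p_v^G=1$. Otherwise $p_v^G$ is a nonnegative combination, of total weight at most one, of the functions $a_u^{G-v}$ and $p_u^{G-v}$. By induction, each of these is the probability that $S$ meets a random set. Mixing those sets and adding $v$ gives such a set for $p_v^G$, and every function of this form is monotone submodular. Appendix A has the full proof. ∎

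## 4. Learning From Node-Level Observations

Now the parameters are unknown, and a learner seeds a set $S_t$ of at most $K$ nodes in each of $T$ independent rounds. Let $f^*=\max_{|S|\le K}f^+(S)$. For an oracle with approximation ratio $\alpha$ and success probability $\gamma$, the scaled regret in round $t$ is $R_t^{\alpha\gamma}=f^*-f^+(S_t)/(\alpha\gamma)$.

### 4.1. Assumptions and Algorithm

Only the following parts of YWT's setting are needed.

- **Linearity.** For known features, $w(e)=x(e)^\top\theta^*$ and $q^\pm(v)=x_\pm(v)^\top\beta^*$. Here $\theta^*\in\mathbb R^d$, $\beta^*\in\mathbb R^{d'}$, $\|\theta^*\|\le D$ and $\|\beta^*\|\le D'$.
- **Diversity.** There are edges $e_1,\dots,e_d$ and nodes $v_1,\dots,v_{d'}$ such that $\sum_i x(e_i)x(e_i)^\top$ and $\sum_i x_-(v_i)x_-(v_i)^\top$ have least eigenvalues $\lambda>0$ and $\lambda'>0$. Each $v_i$ has a designated set $P_i\not\ni v_i$ of at most $K$ in-neighbors, and $w_{\min}:=\min_i w(P_i,v_i)>0$.
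- **Stable oracle.** There are $\epsilon_\theta,\epsilon_\beta>0$ with the following property. If $\|\theta-\theta^*\|\le\epsilon_\theta$ and $\|\beta-\beta^*\|\le\epsilon_\beta$, then with probability at least $\gamma$ the oracle run on $(\theta,\beta)$ returns a set $S$ with $f^+(S)\ge\alpha f^*$. This combines YWT's oracle and stability assumptions.

Fix a positive integer $q$. Epoch $k$ has three phases.

1. For each $e_i$, seed only its source and record whether its target activates at step 2.
2. For each $v_i$, seed $P_i$. If $v_i$ activates at step 2, record whether it is negative.
3. From all records so far, compute ridge estimates $\theta_k$ and $\beta_k$ with penalty $1$, using the features $x(e_i)$ and $x_-(v_i)$ respectively. Run the oracle on $(\theta_k,\beta_k)$ to choose the seeds in each of the next $k^q$ rounds.

For classical LT, where $q^\pm\equiv0$, set $d'=0$ and omit phase 2 and every condition concerning $\beta$.

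### 4.2. Regret Analysis

Let $t_k$ be the first round of epoch $k$, and let $k_T$ be the epoch containing round $T$. Put
$$
c_k=\sqrt{d\log\big((1+kd)k^q\big)}+D,\qquad
\kappa_k=\sqrt{d'\log\big((1+kd')k^q\big)}+D',\qquad
\eta_k=\sqrt{\frac{q\log k}{2k}}.
$$
Let $k_0$ be the least positive integer such that, for all $k\ge k_0$,
$$
c_k^2\le\epsilon_\theta^2\lambda k,\qquad \kappa_k^2\le\epsilon_\beta^2\lambda' k(w_{\min}-\eta_k).\tag{2}
$$
It exists because the left sides grow logarithmically and $\eta_k\to0$.

**Theorem 2** (compare YWT, Theorems 2 and 3). *The expected average scaled regret is always at most $f^*$. For $T\ge t_{k_0}$,*
$$
\frac1T\sum_{t=1}^T\mathbb E[R_t^{\alpha\gamma}]\le\frac{t_{k_0}-1+(k_T-k_0+1)(d+2d'+1)}{T}\,f^*=O\big(T^{-q/(q+1)}\big).
$$

*Proof sketch.* The records are binomial counts. For $k\ge k_0$, Hoeffding's inequality puts the estimates in the stable region except with probability $(d'+1)/k^q$. Appendix B has the full proof. ∎

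For $d'=0$ this is the bound in YWT's Theorem 2, with $k_0$ defined as in their proof. The estimator is the one in their text, which sums over the exploration set. The variant in their pseudocode that also records other nodes is not analyzed here.

For LT-N the rate is theirs, but I do not prove their Theorem 3 with its printed constants. There are two differences.

- They have $kw_{\min}-\eta_k$ where (2) has $k(w_{\min}-\eta_k)$. The latter is what their appeal to Hoeffding's inequality yields.
- They have $k_T-k_0$ in place of $k_T-k_0+1$, which leaves out the current epoch.

## 5. Conclusion

Submodularity under LT-N comes from one cancellation: the sign rule divides by the newly arrived weight, and a uniform threshold makes that weight the probability of activating. After this cancellation, deleting a node reduces the problem to a smaller network, whether or not the graph has cycles.

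## Appendix A. Proof of Theorem 1

**Step 1: delete a node.** We show that, for $v\notin S$,
$$
p_v^G(S)=\sum_{u\ne v}w(u,v)\Big[q^+(v)\,a_u^{G-v}(S)+(1-r(v))\,p_u^{G-v}(S)\Big].\tag{3}
$$

Run the diffusion from $S$ on $G$ and on $G-v$ with the same thresholds and sign variables. In this step, $A_\tau,\Delta_\tau,\Delta^+_\tau$ refer to the run on $G-v$. Condition on that run, which is independent of $(b_v,s_v)$.

An inactive node affects no one, so the two runs agree until $v$ activates. Hence $v$ activates at step $\tau+1$ exactly when
$$
w(A_{\tau-1},v)<b_v\le w(A_\tau,v),
$$
which has probability $w(\Delta_\tau,v)$. By (1), it activates at that step and is positive with probability
$$
q^+(v)\,w(\Delta_\tau,v)+(1-r(v))\,w(\Delta_\tau^+,v).
$$
This also holds if $w(\Delta_\tau,v)=0$, when both terms vanish. The sets $\Delta_\tau$ partition the final active set in $G-v$, and the sets $\Delta_\tau^+$ partition the final positive set. Summing over $\tau\ge1$ and taking expectations gives (3).

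**Step 2: induct.** We show by induction on $|V|$ that, for every network $G$ and node $v$, there is a random set $R\subseteq V$ with
$$
p_v^G(S)=\mathbb P(R\cap S\ne\emptyset)\qquad\text{for all }S\subseteq V.\tag{4}
$$

By the induction hypothesis, each $p_u^{G-v}$ is represented by such a set. So is each $a_u^{G-v}$, because it equals $p_u$ in the network obtained from $G-v$ by setting all autonomy factors to zero.

The coefficients of these functions in (3) are nonnegative, do not depend on $S$, and sum to $(1-q^-(v))\,w(V\setminus\{v\},v)\le1$. Choose one of the functions with probability equal to its coefficient, and let $R'$ be a sample of its random set. With the remaining probability, let $R'=\emptyset$. If $|V|=1$, the sum in (3) is empty and $R'=\emptyset$, which starts the induction.

Take $R=R'\cup\{v\}$. If $v\notin S$, then (4) is (3). If $v\in S$, both sides of (4) equal $1$.

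**Step 3: take marginal gains.** By (4),
$$
p_v^G(S\cup\{x\})-p_v^G(S)=\mathbb P(x\in R,\ R\cap S=\emptyset).
$$
This is nonnegative and nonincreasing in $S$. Summing over $v$ proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We use the inequality of Hoeffding (1963): if $Y\sim\mathrm{Bin}(m,p)$ and $s\ge0$, then each of the events $Y-mp\ge s$ and $Y-mp\le-s$ has probability at most $e^{-2s^2/m}$.

**Lemma 1.** *Let $z_1,\dots,z_n,\phi\in\mathbb R^n$, and suppose $\sum_i z_iz_i^\top$ has least eigenvalue $\mu>0$. Let $Y_i\sim\mathrm{Bin}(N_i,z_i^\top\phi)$ for fixed $N_i\ge N>0$. Put $M=I+\sum_iN_iz_iz_i^\top$, and let $\hat\phi=M^{-1}\sum_iY_iz_i$ be the ridge estimate. For every $L>0$, with probability at least $1-2ne^{-2L}$,*
$$
\|\hat\phi-\phi\|\le\frac{\sqrt{nL}+\|\phi\|}{\sqrt{\mu N}}.
$$

*Proof.* Let $Z_i=Y_i-N_iz_i^\top\phi$. With the stated probability, $|Z_i|\le\sqrt{N_iL}$ for all $i$. Put $h=\hat\phi-\phi$, and define $\rho\ge0$ by
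$$
\rho^2=h^\top Mh=\|h\|^2+\sum_iN_i(z_i^\top h)^2\ge\mu N\|h\|^2.
$$
Since $Mh=\sum_iZ_iz_i-\phi$, the Cauchy–Schwarz inequality gives
$$
\rho^2=\sum_iZ_i\,z_i^\top h-\phi^\top h\le\big(\sqrt{nL}+\|\phi\|\big)\rho.
$$
Combining the two displays proves the lemma. ∎

*Proof of Theorem 2.* Fix $k\ge k_0$. We apply Lemma 1 twice, each time with $L=\log((1+kn)k^q)$. Since $(1+kn)^2\ge4n$, each application fails with probability at most $1/(2k^q)$.

Each edge $e_i$ has $k$ independent Bernoulli records with mean $x(e_i)^\top\theta^*$. Taking $n=d$ and $N=k$, Lemma 1 and (2) give $\|\theta_k-\theta^*\|\le\epsilon_\theta$.

Each node $v_i$ has $N_i\sim\mathrm{Bin}(k,w(P_i,v_i))$ records. By Hoeffding's inequality, all $N_i$ are at least $N=k(w_{\min}-\eta_k)$, except with probability $d'/k^q$. This $N$ is positive by (2). Seeds are positive and sign variables are independent of thresholds. So by (1), given all the counts, the number of negative records at $v_i$ is $\mathrm{Bin}(N_i,q^-(v_i))$. Lemma 1, applied conditionally with $n=d'$, and (2) give $\|\beta_k-\beta^*\|\le\epsilon_\beta$.

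Both estimates are therefore in the stable region except with probability $(d'+1)/k^q$. Given such estimates, an oracle round has expected reward at least $\alpha\gamma f^*$, so its expected scaled regret is at most $0$. Every round has regret at most $f^*$. Thus epoch $k$, or any initial part of it, has expected regret at most
$$
(d+d')f^*+k^q\cdot\frac{d'+1}{k^q}\,f^*=(d+2d'+1)f^*.
$$
Sum this over $k_0\le k\le k_T$ and add $f^*$ for each of the first $t_{k_0}-1$ rounds to get the stated bound.

Finally, $T\ge\sum_{j<k_T}j^q\ge(k_T-1)^{q+1}/(q+1)$. Hence $k_T=O(T^{1/(q+1)})$, which gives the rate. ∎
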